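# Certain Aggregation of Uncertain Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A voter who is unsure of her preferences can be modeled as a distribution over rankings, and asked how likely she is to prefer one alternative to another. Procaccia and Shah showed that putting every pair of the $m$ alternatives to a random sample of voters gives, with high probability, a ranking whose expected Kendall tau distance to the votes is within a factor $1+\epsilon$ of optimal. We give a deterministic polynomial-time approximation scheme that asks about only $O(m\log m+m/\epsilon^2)$ pairs, never fails, and tolerates an adversarial error of order $\epsilon$ in every answer. A matching lower bound shows that the number of pairs needed by deterministic algorithms is $\Theta(\min\{m^2,\ m\log m+m/\epsilon^2\})$.

## 1 Introduction

Online platforms often collect opinions one pair of alternatives at a time, from people who have not made up their minds. Procaccia and Shah (2016) model each such voter as a distribution over rankings, and seek the ranking that minimizes the expected Kendall tau distance to the votes. Their main algorithmic result (their Theorem 2) finds a $(1+\epsilon)$-approximation with probability $1-\delta$ from pairwise likelihoods. It puts each pair to $O(m^4\log(m/\delta)/\epsilon^2)$ random voters if the running time must be polynomial, and to $O(\log(m/\delta)/\epsilon^2)$ otherwise.

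Either way, the questionnaire contains all $\binom m2$ pairs, so a city ranking a thousand proposals would need half a million questions. Active learning offers shorter questionnaires, but it chooses them at random and can be unlucky. This paper aims to *determine how many pairs must be asked about if the outcome is to be near-optimal with certainty.*

**Our approach.** Earlier methods treat the answers as an arbitrary weighted tournament. In that generality a deterministic algorithm must read $\Omega(m^2)$ pairs (Section 4). We use the fact that the answers come from distributions over *rankings*. Rankings are simple enough that one fixed sparse graph is a representative sample for all of them at once, and hence for every mixture of them. To make the error multiplicative and the graph as small as possible, we start from a rough ranking, find out how far each alternative might have to move, and ask about it only at that scale.

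**Our results.** Theorem 1 gives a deterministic approximation scheme that asks about $O(m\log m+m/\epsilon^2)$ adaptively chosen pairs. Theorem 2 shows that this is optimal, up to the trivial cap of $m^2$, for every number $n$ of voters. Corollary 1 bounds the total number of individual queries, again optimally when $\epsilon$ is small. Corollary 2 runs the scheme on a random panel, which improves both parts of the theorem of Procaccia and Shah.

| | Pairs | Voters per pair | Polynomial time | Can fail |
|---|---|---|---|---|
| Procaccia and Shah, part 1 | $\binom m2$ | $O(m^4\log(m/\delta)/\epsilon^2)$ | yes | yes |
| Procaccia and Shah, part 2 | $\binom m2$ | $O(\log(m/\delta)/\epsilon^2)$ | no | yes |
| Corollary 2 | $O(m\log m+m/\epsilon^2)$ | $O(\log(m/\delta)/\epsilon^2)$ | yes | yes |
| Theorem 1 | $O(m\log m+m/\epsilon^2)$ | $n$ | yes | no |

**Additional related work.** The closest results are randomized algorithms for arbitrary tournaments. Ailon (2012) reads $O(\epsilon^{-6}m\log^5m)$ pairs. Ailon, Begleiter, and Ezra (2014) read $O(\epsilon^{-3}m\log^4m)$ pairs in each round of an iterative scheme, and we borrow their plan of repeatedly improving a reference ranking. We know of no earlier deterministic scheme for uncertain voters that reads $o(m^2)$ pairs. George and Dimitrakakis (2023) study additive guarantees. Carmel and Krauthgamer (2025, 2026) bound the number of complete votes that must be sampled.

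Reading a matrix along an expander is an idea from deterministic matrix completion and sparsification, where it gives additive error bounds (Heiman, Schechtman, and Shraibman 2014; Bhattacharjee et al. 2023). Other borrowed ideas are credited where they are used.

## 2 Model

There are $m\ge2$ alternatives and $n$ voters. The position of alternative $a$ in ranking $\sigma$ is $\sigma(a)$. The Kendall tau distance $d(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently. Voter $i$ holds a distribution $D_i$ over rankings. Let $D=\frac1n\sum_iD_i$, and let
$$h(\sigma)=\mathbb E_{\tau\sim D}\,d(\sigma,\tau).$$
This is the objective of Procaccia and Shah divided by $n$. Fix a minimizer $\sigma^*$ and write $\mathrm{OPT}=h(\sigma^*)$.

A *query* asks one voter for $\Pr_{D_i}[a\succ b]$. To *poll* a pair is to query every voter about it and take the average, which is $p_{ab}=\Pr_D[a\succ b]$. A poll is *$\eta$-accurate* if it returns a number in $[0,1]$ within $\eta$ of $p_{ab}$. The error may be adversarial.

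We have $p_{ac}\le p_{ab}+p_{bc}$. Since $d$ is a metric,
$$d(\sigma,\sigma')\le h(\sigma)+h(\sigma'),\qquad h(\sigma)\le h(\sigma')+d(\sigma,\sigma').\tag{1}$$
Writing $\|\sigma-\tau\|_1=\sum_a|\sigma(a)-\tau(a)|$, Diaconis and Graham (1977) proved that
$$d(\sigma,\tau)\le\|\sigma-\tau\|_1\le2d(\sigma,\tau).\tag{2}$$
Let $S_\sigma(a,b)=\operatorname{sign}(\sigma(b)-\sigma(a))$ and $z=\mathbb E_{\tau\sim D}S_\tau$. Then $z_{ab}=p_{ab}-p_{ba}$, and $h(\sigma)=\frac12\sum_{\{a,b\}}(1-z_{ab}S_\sigma(a,b))$.

We rely on three published results.

- **(A)** A sorting network of depth $O(\log m)$ on $m$ inputs can be built in polynomial time (Ajtai, Komlós, and Szemerédi 1983).
- **(B)** For all $w\ge r\ge3$, one can build in deterministic polynomial time an $r$-regular bipartite multigraph on $w+w$ vertices whose second singular value is at most $2\sqrt{r-1}$ (Marcus, Spielman, and Srivastava 2015; Cohen 2016).
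- **(C)** Minimum feedback arc set has a deterministic polynomial-time approximation scheme on tournaments in which the two weights of each pair are nonnegative and sum to 1 (Kenyon-Mathieu and Schudy 2007).

Logarithms are to base 2, and all hidden constants are absolute.

## 3 Deterministic Elicitation

Polling every pair and applying (C) gives a near-optimal ranking with certainty. Our main result is that almost all of these polls can be skipped.

**Theorem 1.** *There is a constant $c_0>0$ such that, for every $\epsilon\in(0,1]$, a deterministic algorithm polls*
$$O(m\log m+m/\epsilon^2)$$
*pairs and, on every profile, returns a ranking $\sigma$ with $h(\sigma)\le(1+\epsilon)\mathrm{OPT}$. The polls need only be $c_0\epsilon$-accurate. For fixed $\epsilon$, the running time is polynomial in $m$ and $n$.*

In this section we assume that $m\ge16$ is a power of two. This can be arranged by adding dummy alternatives that everyone ranks last in a fixed order. Adding them does not change $\mathrm{OPT}$, and deleting them from the output does not increase its cost.

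### 3.1 A Rough Ranking

The first step feeds majority comparisons to a sorting network. Its analysis uses the classical observation that such networks do not amplify faults (Yao and Yao 1985).

**Lemma 1.** *With $O(m\log m)$ polls that are $\frac16$-accurate, one can find in polynomial time a ranking $\pi$ with $h(\pi)=O(\log m)\cdot\mathrm{OPT}$.*

*Proof.* Run the network of (A), resolving each comparator by the polled majority. Let $x$ list the $\sigma^*$-positions of the alternatives on the wires. Let $y$ be the corresponding list when the same input is sorted correctly according to $\sigma^*$. Applying a correct comparator to both lists does not increase $\|x-y\|_1$. A faulty one, which puts $a$ before $b$ although $\sigma^*(a)>\sigma^*(b)$, adds at most $2(\sigma^*(a)-\sigma^*(b))$.

Let $e_a=\mathbb E|\tau(a)-\sigma^*(a)|$, so that $\sum_ae_a\le2\,\mathrm{OPT}$ by (2). At a faulty comparator, $\tau(a)<\tau(b)$ with probability at least $1/3$. On that event,
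$$\sigma^*(a)-\sigma^*(b)\le|\tau(a)-\sigma^*(a)|+|\tau(b)-\sigma^*(b)|.$$
Hence $\sigma^*(a)-\sigma^*(b)\le3(e_a+e_b)$. Each layer is a matching, so it adds at most $12\,\mathrm{OPT}$ to $\|x-y\|_1$. At the end $\|x-y\|_1=\|\pi-\sigma^*\|_1$, and (1) and (2) finish the proof. ■

### 3.2 Sampling Without Randomness

Let $J$ be the all-ones matrix, $\circ$ the entrywise product, and $\|\cdot\|$ the spectral norm. Write $\langle\Delta,f\rangle_{X\times Y}=\sum_{a\in X,b\in Y}\Delta_{ab}f_{ab}$, omitting the subscript when the sum is over all entries.

For $\lambda\le1/2$, a *$\lambda$-mixer* is a nonnegative $w\times w$ matrix $G$ with all row and column sums equal to $w$ and $\|G-J\|\le\lambda w$. It is *sparse* if every row and column has $O(\lambda^{-2})$ nonzero entries. Sparse mixers of every size can be built in polynomial time. With $r=\lceil4/\lambda^2\rceil$, take $J$ if $w\le r$, and otherwise rescale the graph of (B).

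We use a $w\times w$ matrix $G$ on sets $X,Y$ of alternatives, possibly overlapping, with $|X|\le|Y|=w$. The columns are labeled by $Y$, the first $|X|$ rows are labeled by $X$, and the other rows are discarded. We always write $M=G-J$.

A *$t$-pattern* is a 0/1 matrix whose ones form at most $t$ rectangles with disjoint row sets and disjoint column sets. Every pattern $E$ satisfies $\|\Delta\circ E\|\le\|\Delta\|$, because $\Delta\circ E$ is a direct sum of submatrices of $\Delta$.

Order $X\cup Y$ by a ranking $\sigma$, and for $L$ rounds halve every part as evenly as possible. After round $i$, any part with at least two members has fewer than $4w/2^i$ members. On $X\times Y$ we obtain
$$S_\sigma=\sum_{i=1}^L(E_i^+-E_i^-)+W,\qquad|W|\le E_0\ \text{ entrywise}.\tag{3}$$
Here $E_i^\pm$ marks the pairs of each orientation that are separated in round $i$. It is a $2^i$-pattern with $O(2^{-i}w^2)$ ones. The matrix $E_0$ marks the entries inside final parts with at least two members. It is a $2^L$-pattern with $O(2^{-L}w)$ ones in each row and column.

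The next lemma is a truncated form of the logarithmic bound for triangular projection (Kwapień and Pełczyński 1970).

**Lemma 2.** *Let $G$ be a $\lambda$-mixer, and let $|\Delta|\le G+J$ entrywise. For every ranking $\sigma$,*
$$\|\Delta\circ S_\sigma\|=O\big(\|\Delta\|\log(1/\lambda)+\lambda w\big).$$
*In particular, $\|M\circ S_\tau\|=O(\lambda w\log(1/\lambda))$ and $\|M\circ S_\tau\circ S_\sigma\|=O(\lambda w\log^2(1/\lambda))$.*

*Proof.* Use (3) with $L=\lceil\log(1/\lambda)\rceil$. Each of the $2L$ patterns contributes at most $\|\Delta\|$. Moreover,
$$\|\Delta\circ W\|\le\|(G+J)\circ E_0\|\le\|M\|+2\|E_0\|=O(\lambda w).\qquad■$$

To remove the logarithms in $1/\epsilon$ we need slightly better matrices. The argument follows de la Vega's (1983) analysis of random tournaments. Randomness is used only to prove that the matrices exist.

**Lemma 3.** *Let $\eta\le1/2$, let $k\ge0$ be an integer, and let $\lambda=\eta2^{-k/4}$. For every $w$ there is a nonnegative $w\times w$ matrix $G$, with row sums $w$ and $O(\lambda^{-2})$ nonzero entries per row, such that*
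$$|\langle M,f\rangle_{X'\times Y'}|=O(\lambda w)\left((k+1)^3\sqrt{|X'||Y'|}+2^{-k}w\right)$$
*for all labelings $X,Y$, all $X'\subseteq X$ and $Y'\subseteq Y$, all rankings $\sigma,\tau$, and $f\in\{J,\ S_\sigma\circ S_\tau\}$.*

*Proof.* If $k\ge\log(1/\eta)$, then $\log(1/\lambda)=O(k)$, and a sparse mixer works by Lemma 2. So assume that $k<\log(1/\eta)$, which gives $\lambda^{4/5}\le2^{-k}$.

Let each row draw $r=\lceil\lambda^{-2}\rceil$ columns independently and uniformly, adding $w/r$ to the entry for each draw. For a 0/1 matrix $E$ with $\nu w^2$ ones, the number of draws that hit $E$ is a sum of independent indicators with mean $\nu wr$. There are at most $(4^i+1)^{2w}\le e^{4iw}$ different $4^i$-patterns. Apply Bernstein's inequality to each with failure probability $2e^{-6iw}$, and take a union bound. Some outcome then satisfies
$$|\langle M,E\rangle|=O(w^2)\left(\sqrt{i\nu/r}+i/r\right)$$
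for every $i\ge1$ and every $4^i$-pattern $E$ with at most $\nu w^2$ ones.

Now let $\nu=|X'||Y'|/w^2$. The case $f=J$ is that of a single rectangle. For $f=S_\sigma\circ S_\tau$, expand both factors by (3) with $L=\lceil\log r\rceil$. There are $O(i)$ products of patterns whose larger index is $i$. Restricted to $X'\times Y'$, each is a $4^i$-pattern with $O(\min\{\nu,2^{-i}\}w^2)$ ones.

The rest of $f$ is bounded entrywise by $E_0+E_0'$, where $E_0'$ comes from $\tau$. It contributes at most $\langle M+2J,E_0+E_0'\rangle=O(w^2L/r)$. Altogether,
$$|\langle M,f\rangle_{X'\times Y'}|=O(w^2)\left(\lambda\sum_{i\ge1}i^{3/2}\sqrt{\min\{\nu,2^{-i}\}}+\frac{L^3}{r}\right).$$
Splitting at $i=3k+3$ shows that the sum is $O((k+1)^3\sqrt\nu+2^{-k})$. Finally, $L^3/r=O(\lambda^{9/5})=O(\lambda2^{-k})$. ■

### 3.3 Which Alternatives Can Move?

Fix a reference ranking $\pi$, let $H=h(\pi)$, and name each alternative by its position in $\pi$. Let $q_{ab}=q_{ba}$ be the probability that $\tau$ and $\pi$ disagree on $\{a,b\}$, with $q_{aa}=0$. Then $H=\sum_{a<b}q_{ab}$, and $q_{ab}\le q_{ac}+q_{cb}$ whenever $a\le c\le b$.

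Let $\gamma=10^{-6}$. For a positive integer $r$, call $a$ *$r$-contested* if $\sum_{b:|b-a|\le r}q_{ab}\ge\gamma r$. Let $R(a)$ be the largest such $r$, or 0 if there is none.

An alternative may move because it is contested or because many contested alternatives can reach it. To account for both, define for any nonnegative function $P$ on the alternatives
$$\Phi_P(a)=P(a)+10^5\,\big|\{c:\ P(c)\ge1,\ |c-a|\le3P(c)\}\big|.$$
Each $c$ is counted for at most $7P(c)$ alternatives $a$, so $\sum_a\Phi_P(a)=O(\sum_aP(a))$.

The following lemma localizes a displacement bound of Karpinski and Schudy (2010), and starts from the same local optimality argument.

**Lemma 4.** *The displacement $\mu(a)=|\sigma^*(a)-a|$ satisfies $\mu(a)\le\Phi_R(a)$ for every $a$.*

*Proof.* For $0\le x\le m$, let $N(x)$ count the alternatives $c\le x$ with $\sigma^*(c)>x$. Equally many cross $x$ in the other direction. The *span* of $c$ is the interval with endpoints $c$ and $\sigma^*(c)$.

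Suppose that $c$ has span $[u,v]$ and $r=\mu(c)>0$. Moving $c$ back to its original position, past the $r$ other alternatives that $\sigma^*$ places in $[u,v]$, cannot lower the cost. So these $r$ pairs cost at least $r/2$ after the move. At most $N(u-1)+N(v)$ of the alternatives passed come from outside $[u,v]$. Each other one, say $b$, costs $q_{bc}$ after the move. Hence
$$r/2\le\sum_{b:|b-c|\le r}q_{bc}+N(u-1)+N(v).\tag{4}$$

Fix $a$. Let $y$ maximize $N(y)-|y-a|/50$, and put $\ell=N(y)$. Then $|y-a|\le50\ell$, and $N(x)\le\ell+|x-a|/50$ for all $x$. Let $I=[a-100\ell,a+100\ell]$, and let $F$ consist of the alternatives $c$ with $\mu(c)>50\ell$ whose span meets $I$.

For $c\in F$ and $r=\mu(c)$, the last two terms of (4) total at most $6\ell+(2r+1)/50<r/4$. Thus $R(c)\ge r$. Also $|c-a|\le100\ell+r\le3r$, so $c$ is counted in $\Phi_R(a)$.

If $\mu(a)>50\ell$, then $a\in F$ and we are done. Otherwise it suffices to show that $\Phi_R(a)$ counts at least $\ell/2000$ alternatives. We may therefore assume that $\ell\ge1$ and $|F|<\ell/2000$.

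Let $Z=\{c:\sigma^*(c)\in I\}$, so $|Z|\le201\ell$. Every alternative outside $F$ that crosses $y$ belongs to $Z$. Pairing those that cross in opposite directions gives at least $(\ell-|F|)^2\ge\ell^2/2$ pairs in $Z$ on which $\sigma^*$ and $\pi$ disagree. Since $Z$ is consecutive in $\sigma^*$, the order that $\sigma^*$ gives it is optimal for $Z$. Applying (1) to $Z$ shows that the $q$-values of the pairs in $Z$ sum to at least $\ell^2/4$. Pairs that meet $F$ account for less than $\ell^2/8$.

Consequently the numbers $\sum_{b\in Z\setminus F}q_{bc}$, for $c\in Z\setminus F$, sum to at least $\ell^2/4$. Those below $\ell/2000$ contribute less than $\ell^2/8$, and none exceeds $201\ell$. So at least $\ell/2000$ of them are at least $\ell/2000$. All of $Z\setminus F$ lies within $150\ell$ of $a$. The corresponding alternatives are therefore $300\ell$-contested, and are counted in $\Phi_R(a)$. ■

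To estimate $R$, we need to know that sampling errors arise only where alternatives move. For a power of two $w$, a *block* of length $w$ is an interval $\{jw+1,\dots,(j+1)w\}$. Given such a block $Y$, a set $X$ with $|X|\le w$, and a ranking $\sigma$, let
$$X^\sigma=\{a\in X:\sigma(a)\text{ lies in }Y\text{ or an adjacent block}\},\qquad Y^\sigma=\{b\in Y:|\sigma(b)-b|>w\}.$$
For $a\notin X^\sigma$ and $b\notin Y^\sigma$, the sign $S_\sigma(a,b)$ depends only on $a$. Each $a$ belongs to $X^\sigma$ for at most three blocks $Y$ of a given length.

In general, suppose that $f_{ab}=\phi_a\in[-1,1]$ whenever $a\notin X'$ and $b\notin Y'$. Then every matrix $\Delta$ on $X\times Y$ satisfies
$$\langle\Delta,f\rangle=\langle\Delta,f\rangle_{X'\times Y}+\langle\Delta,f\rangle_{(X\setminus X')\times Y'}+\sum_{a\notin X'}\phi_a\Big((\Delta\mathbf 1)_a-\sum_{b\in Y'}\Delta_{ab}\Big),\tag{5}$$
and therefore
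$$|\langle\Delta,f\rangle|\le\|\Delta\mathbf 1\|_1+\big(\|\Delta\|+\|\Delta\circ f\|\big)\left(\sqrt{|X'|w}+\sqrt{|X||Y'|}\right).\tag{6}$$
Note that $M\mathbf 1=0$. From now on, $\eta$ is at most a sufficiently small absolute constant and polls are $\eta$-accurate.

**Lemma 5.** *Let $s\in[1/m,m]$ be a power of two, and let $U=ms$. With $O(\eta^{-3/2}m\log\log m)$ polls and in polynomial time, one can either correctly conclude that $H>U$, or find $\widehat R\ge0$ such that*
$$\sum_a\widehat R(a)=O(U)\qquad\text{and}\qquad\sum_{a:R(a)>\widehat R(a)}R(a)=O(\eta H).$$

*Proof.* Let $K=32/\gamma$, $g=\gamma/144$, and $\lambda=\eta^{3/4}$. A *scale* is a power of two $w$ with $\max\{s,1\}\le w\le m$. Two blocks of length $w$ are *partners* if the distance between their closest members lies in $[w,Kw]$. A block has at most $2K$ partners. Place a $\lambda$-mixer between every two partners, and view its nonzero entries as weighted *edges*.

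A polled pair is *heavy* if its reported $q$-value is at least $2g$. With $\eta\le g$, heavy pairs have $q\ge g$ and other polled pairs have $q\le3g$. We explain below how to choose the mixers and polls so that every edge that is not heavy, polled or not, has $q\le9g$.

*Flag* $a$ at scale $w$ if its heavy edges at that scale have total weight at least $w$. Let $\widehat R(a)=Kw$ for the largest scale at which $a$ is flagged, and let $\widehat R(a)=Ks$ if there is none.

*Few alternatives are flagged.* Let $T_w=\{a:\sum_bq_{ab}\ge gw/2\}$. Then $|T_w|=O(H/w)$ and $\sum_ww|T_w|=O(H)$. Summing $q_{ab}\le q_{ac}+q_{cb}$ over $a<c\le b$ shows that every heavy pair with $b-a\ge w$ has a member in $T_w$. The edges of an alternative at scale $w$ weigh at most $2Kw$ in total. So at most $(2K+1)|T_w|$ alternatives are flagged at scale $w$, and $\sum_a\widehat R(a)=O(U+H)$.

*Few alternatives are missed.* Suppose that $R(a)>\widehat R(a)$, and let $w$ be the least scale with $Kw\ge R(a)$. It exists because $R(a)\le m/\gamma$. Then $a$ is not flagged at $w$. If $w=1$, some $b$ within distance $K$ has $q_{ab}\ge\gamma/2>9g$, which would flag $a$. So $w>1$. Either $w/2$ is a scale or $w=s$, and in both cases $R(a)>Kw/2$. Let $F_w$ be the set of missed alternatives assigned to $w$ in this way.

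For $a\in F_w$, sum over all $b$ in the partners of the block of $a$. Then
$$\sum_bq_{ab}\ge\gamma Kw/2-3w=13w,\qquad\sum_bG_{ab}q_{ab}\le w+9g\cdot2Kw=5w.$$
Let $f^\tau$ indicate the pairs on which $\tau$ and $\pi$ disagree. Summing over ordered pairs of partners $(B,Y)$, with $X=F_w\cap B$, we get
$$8w|F_w|\le\mathbb E\sum_{(B,Y)}\langle J-G,f^\tau\rangle_{X\times Y}.$$
The rows in the sets $X^\tau$ contribute at most $3w|F_w|$ in total. On $B\times Y$ we have $f^\tau=(J\pm S_\tau)/2$. So by (6) and Lemma 2, the other rows of $X$ contribute $O(\lambda w\log(1/\lambda))\sqrt{|X||Y^\tau|}$.

Let $n_w$ be the expected number of $b$ with $|\tau(b)-b|>w$. The Cauchy–Schwarz inequality gives
$$5|F_w|\le O(\lambda\log(1/\lambda))\sqrt{|F_w|\,n_w},$$
so $|F_w|=O(\eta n_w)$. By (2), $\sum_wwn_w\le4H$. The missed radii thus sum to at most $\sum_wKw|F_w|=O(\eta H)$.

*Few pairs are polled.* Let $t$ be the least power of two with $t\ge\log m$, and let $v=t^3\max\{s,1\}$. At the $O(\log t)$ scales $w\le2v$, use sparse mixers and poll every edge. This takes $O(\lambda^{-2}m\log t)$ polls.

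At scales $w\ge4v$, take a sparse $\lambda$-mixer of size $w/t$ and replace each entry by a constant $t\times t$ array with the same value. The result is again a $\lambda$-mixer. If $x$ is the first member of the length-$t$ block containing $a$, put $a^\pm=x\pm v$. Every edge $a<b$ at these scales gives a chain $a<a^+<b^-<b$ whose three links have length at least $v/2$. Poll the links, and poll the edge itself only if some link is heavy. An edge that is skipped has $q\le9g$, as promised.

There are at most $2m$ distinct outer links. There are $O(\lambda^{-2}m/t)$ middle links per scale, and hence $O(\lambda^{-2}m)$ in all. If an edge is polled, its chain meets $T_{v/2}$. Each alternative has $O(t\lambda^{-2})$ edges at each of $O(t)$ scales, and serves as $a^+$ or $a^-$ for at most $2t$ alternatives $a$. So it lies on $O(t^3\lambda^{-2})$ chains. The number of edges polled at these scales is therefore
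$$O(t^3\lambda^{-2}H/v)=O(\lambda^{-2}mH/U).$$

If $H\le U$, both the number of polls and $\sum_a\widehat R(a)$ obey the stated bounds. As soon as either bound would be exceeded, stop and report that $H>U$. ■

### 3.4 Refining a Ranking

We now spend the remaining polls at the scales that Lemmas 4 and 5 identify.

**Lemma 6.** *Given $\pi$, one can deterministically find a ranking $\sigma$ with*
$$h(\sigma)\le\mathrm{OPT}+O(\eta)\,(h(\pi)+1)$$
*using $O(\eta^{-3/2}m(\log\log m)^2+m/\lambda^2)$ polls, in either of two ways:*

1. *with $\lambda=\eta$, by exhaustive search;*
2. *with $\lambda=\eta/\log^2(1/\eta)$, in polynomial time plus one call to (C) with accuracy $\eta$.*

*Proof.* Lemma 5 always returns a function for $s=m$. If it also does so for $s=1/m$, use that value. Otherwise, binary search with $O(\log\log m)$ calls finds an $s$ for which it returns a function, while for $s/2$ it reports $H>ms/2$. Either way we obtain $\widehat R$, with $U=ms\le2H+1$.

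*Step 1: the pairs that matter.* The *level* of $a$ is the least integer $k\ge0$ such that $2^ks\ge\min\{m,4\Phi_{\widehat R}(a)\}$. For this $k$, put $\rho(a)=2^ks$. Then $\sum_a\rho(a)=O(U)$, so $O(2^{-k}m)$ alternatives have level at least $k$.

If $2^ks\ge1$, the blocks of length $2^ks$ are the *windows* of level $k$. A pair whose larger level is $k$ is *covered* if its members lie in equal or adjacent windows of level $k$. Every uncovered pair has $|a-b|>\max\{\rho(a),\rho(b)\}$. Let $u(\sigma)$ count the uncovered pairs on which $\sigma$ and $\pi$ disagree. We claim that
$$u(\sigma^*)=O(\eta H).\tag{7}$$

Charge each such pair to a member $a$ of larger displacement. Then $|a-b|\le2\mu(a)$, so $a$ is charged at most $4\mu(a)$ times. It is charged only if $\rho(a)<\min\{m,2\mu(a)\}$, which forces $\Phi_{\widehat R}(a)<\mu(a)/2$. Let $R'$ equal $R$ where $R>\widehat R$, and 0 elsewhere. Lemma 4 gives $\mu\le\Phi_R\le\Phi_{\widehat R}+\Phi_{R'}$, so every charged $a$ has $\mu(a)\le2\Phi_{R'}(a)$. By Lemma 5, $\sum_a\Phi_{R'}(a)=O(\eta H)$, which proves (7).

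*Step 2: the polls.* For each level $k$ that has windows, let
$$w=\max\{1,\,2^{\lceil2k/3\rceil}s\},\qquad\lambda_k=\lambda2^{-k/4}.$$
Within each window, divide the alternatives of level $k$ into groups of size $w$, allowing one smaller group. A *cell* $C=X\times Y$ consists of a group $X$ and a block $Y$ of length $w$ in the same or an adjacent window. Give column $b$ the weight $\omega_b=1$, $\frac12$, or $0$ according as its level is below, equal to, or above $k$. Every covered pair then has total weight 1 over all cells, and every uncovered pair has weight 0. Summing over all levels,
$$\sum_C|X|w\le3\sum_a\rho(a)=O(U).\tag{8}$$

On each cell place a matrix $G$: that of Lemma 3 in part 1, and a sparse $\lambda_k$-mixer in part 2. Poll its nonzero entries. This gives values $\tilde z$ within $2\eta$ of $z$, where $\tilde z_{aa}=0$. An alternative of level $k$ is a row of at most $3\cdot2^{k/3}$ cells, so the number of polls is
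$$\sum_kO\big(2^{-k}m\cdot2^{k/3}\cdot2^{k/2}\lambda^{-2}\big)=O(m/\lambda^2).$$

*Step 3: a counting bound.* For a cell $C$, let $Y^0=\{b\in Y:\omega_b\ne1\}$ and
$$\psi_C(\sigma)=w\left(\sqrt{|X^\sigma|w}+\sqrt{|X|\,|Y^\sigma\cup Y^0|}\right).$$
Fix a level $k$ with $w>1$, so that $w=\Theta(2^{2k/3}s)$. It has at most $m/(2^ks)+O(2^{-k}m/w)=O(m/(2^ks))$ groups, and hence $O(m/w)$ cells. Each block is the column set of $O(2^{k/3})$ of them. Summing over these cells,
$$\sum|X^\sigma|=O(2^{-k}m),\qquad\sum|X|=O(U/w),\qquad\sum|Y^\sigma\cup Y^0|=O(2^{k/3})\frac{U+d(\sigma,\pi)}{w}.$$
The last bound uses (2) and $2^{-k}m\le U/w$. Since $mw2^{-k/2}=O(2^{k/6}U)$, the Cauchy–Schwarz inequality yields
$$\sum_{C\text{ of level }k}\psi_C(\sigma)=O(2^{k/6})\,(U+d(\sigma,\pi)).\tag{9}$$

*Step 4: estimating the cells.* Let $S_\sigma\omega$ denote $S_\sigma$ with column $b$ multiplied by $\omega_b$. We compute a matrix $Q_C$ on each cell such that, for all $\sigma$ simultaneously,
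$$\sum_C|\langle Q_C-z,S_\sigma\omega\rangle|=O(\eta)\,(U+H+d(\sigma,\pi)).\tag{10}$$
By (8), errors of $O(\eta|X|w)$ per cell may be ignored. In particular, $Q_C=\tilde z$ suffices when $w=1$. Assume now that $w>1$.

In part 1, take $Q_C=G\circ\tilde z$. Up to an ignorable error, the inner product in (10) is $\mathbb E_\tau\langle M,S_\tau\circ S_\sigma\omega\rangle$. Apply (5) with $X'=X^\sigma\cup X^\tau$ and $Y'=Y^\sigma\cup Y^\tau\cup Y^0$. Splitting by the values of $\omega_b$ and of $\phi_a\in\{\pm1\}$ leaves at most six sums of the kind bounded in Lemma 3. The cell therefore contributes
$$O(\lambda_k)\left((k+1)^3\big(\psi_C(\sigma)+\mathbb E\psi_C(\tau)\big)+2^{-k}w^2\right).$$
By (9) and $2^{-k}mw\le U$, level $k$ contributes $O(\eta(k+1)^32^{-k/12})(U+H+d(\sigma,\pi))$. Summing over $k$ gives (10).

In part 2, we need entries in $[-1,1]$ in order to apply (C). Let $\ell_k=\log(1/\lambda_k)$ and $\Delta_0=M\circ z$. Averaging Lemma 2 over $\tau$ gives $\|\Delta_0\|\le\theta$ for a known $\theta=\Theta(\lambda_k\ell_kw)$. Consider the following convex program in the variables $z',Q\in[-1,1]^{X\times Y}$, where $\Delta=G\circ z'-Q$:
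$$\text{minimize }\|\Delta\mathbf 1\|_1\quad\text{subject to}\quad\|\Delta\|\le\theta,\quad|z'-\tilde z|\le2\eta\ \text{ on the support of }G.$$
The point $z'=Q=z$ is feasible and has $\Delta=\Delta_0$. So in polynomial time the ellipsoid method finds a point that obeys the entrywise constraints and has
$$\|\Delta\|\le2\theta,\qquad\|\Delta\mathbf 1\|_1\le\|\Delta_0\mathbf 1\|_1+\eta|X|w.$$
Take $Q_C=Q$. Then $Q-z=\Delta_0-\Delta+G\circ(z'-z)$, and the last term is ignorable.

Apply (6) to $M$, with $f$ obtained from $S_\tau$ by multiplying row $a$ by the sign of $(\Delta_0\mathbf 1)_a$. Taking expectations gives $\|\Delta_0\mathbf 1\|_1=O(\lambda_k\ell_k)\,\mathbb E\psi_C(\tau)$.

Both $|\Delta_0|$ and $|\Delta|$ are at most $G+J$ entrywise. Apply (6) to each of them with $f=S_\sigma\omega$, $X'=X^\sigma$, and $Y'=Y^\sigma\cup Y^0$, bounding the norms by Lemma 2. Up to ignorable errors, the cell contributes
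$$O(\lambda_k\ell_k^2)\big(\psi_C(\sigma)+\mathbb E\psi_C(\tau)\big).$$
Since $\sum_k\lambda_k\ell_k^22^{k/6}=O(\lambda\log^2(1/\lambda))=O(\eta)$, the bound (9) again gives (10).

*Step 5: optimizing.* For a covered pair, let $\hat z_{ab}$ be the $\omega$-weighted average of its one or two cell estimates, where an entry $Q_C(b,a)$ estimates $-z_{ab}$. For an uncovered pair, let $\hat z_{ab}=S_\pi(a,b)$. Define
$$\tilde h(\sigma)=\tfrac12\sum_{a<b}\big(1-\hat z_{ab}S_\sigma(a,b)\big).$$
Let $H_0$ be the sum of $q_{ab}$ over uncovered pairs. These pairs contribute exactly $u(\sigma)$ to $\tilde h(\sigma)$, and between $H_0-u(\sigma)$ and $H_0+u(\sigma)$ to $h(\sigma)$. By (10), (1), and $U\le2H+1$,
$$h(\sigma)-\xi(\sigma)\le\tilde h(\sigma)+H_0\le h(\sigma)+2u(\sigma)+\xi(\sigma),$$
where $\xi(\sigma)=O(\eta)(1+H+h(\sigma))$. By (7) and $\mathrm{OPT}\le H$, it follows that $\tilde h(\sigma^*)+H_0\le\mathrm{OPT}+O(\eta)(H+1)$.

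In part 1, return a minimizer of $\tilde h$. In part 2, $\tilde h$ is the feedback of the tournament with weights $(1+\hat z_{ab})/2$, so (C) returns $\sigma$ with $\tilde h(\sigma)\le(1+\eta)\tilde h(\sigma^*)$. In both cases,
$$h(\sigma)\le\mathrm{OPT}+O(\eta)(1+H+h(\sigma)).$$
For small $\eta$, rearranging proves the lemma. ■

*Proof of Theorem 1.* A *coarse step* is part 2 of Lemma 6, run with a constant $\eta$ small enough that its output costs at most $\mathrm{OPT}+(h(\pi)+1)/2$. Each coarse step at least halves any excess of the cost over $2\,\mathrm{OPT}+1$. Starting from Lemma 1, $O(\log\log m)$ coarse steps give $h(\pi)\le3\,\mathrm{OPT}+1$. So far we have used $O(m\log m+m(\log\log m)^3)=O(m\log m)$ polls.

Apply Lemma 6 once more, with $\eta=c_0\epsilon$. For a small enough $c_0$,
$$h(\sigma)\le\mathrm{OPT}+\tfrac\epsilon5(\mathrm{OPT}+1).$$
If $\mathrm{OPT}\ge1/4$, this is at most $(1+\epsilon)\mathrm{OPT}$. Otherwise (1) gives $d(\sigma,\sigma^*)<1$, so $\sigma=\sigma^*$.

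For this last application, use part 2 if $\eta^{-2}\log^4(1/\eta)\le\log m$, and part 1 otherwise. In either case $m/\lambda^2=O(m\log m+m/\epsilon^2)$. The other term is of the same order, because
$$\eta^{-3/2}(\log\log m)^2\le\eta^{-2}+(\log\log m)^8.$$
When part 1 is used, $m$ is bounded by a function of $\epsilon$. So is the time needed to find the matrices of Lemma 3 and to minimize $\tilde h$ by exhaustive search. ■

### 3.5 Asking Fewer Voters

The early polls need not involve the whole electorate.

**Corollary 1.** *A deterministic algorithm, running in polynomial time for fixed $\epsilon$, finds a $(1+\epsilon)$-approximation with*
$$O\left(m\log m+nm\left(\epsilon^{-2}+\epsilon^{-3/2}(\log\log m)^2\right)\right)$$
*individual queries in total.*

*Proof.* Let $h_j$ and $\mathrm{OPT}_j$ refer to the first $\min\{2^j,n\}$ voters. As above, $O(m\log m)$ queries to the first voter give $h_0(\pi)\le3\,\mathrm{OPT}_0+1$. Suppose that $h_j(\pi)\le3\,\mathrm{OPT}_j+1$, and let $\sigma$ minimize $h_{j+1}$. Then $\mathrm{OPT}_j\le h_j(\sigma)\le2\,\mathrm{OPT}_{j+1}$, so (1) gives
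$$h_{j+1}(\pi)\le\mathrm{OPT}_{j+1}+h_j(\sigma)+h_j(\pi)\le9\,\mathrm{OPT}_{j+1}+1.$$
Three coarse steps on the larger group restore the invariant. The group sizes sum to $O(n)$. Finish as in Theorem 1. ■

For fixed $\epsilon$ and $n\ge\log m$, the average voter thus answers $o(m\log m)$ questions, fewer than it takes to learn one ranking by comparisons. If a failure probability is acceptable, a small panel can replace the electorate.

**Corollary 2.** *A $(1+\epsilon)$-approximation can be found with probability at least $1-\delta$, in polynomial time for fixed $\epsilon$, by asking $O(\log(m/\delta)/\epsilon^2)$ random voters about $O(m\log m+m/\epsilon^2)$ pairs.*

*Proof.* Sample the panel with replacement, and run Theorem 1 on it with parameter $\epsilon'$, a small constant times $\epsilon$. The case $\mathrm{OPT}=0$ is immediate. Otherwise let $\zeta=c_0\epsilon'$, and call a voter an outlier if her expected distance to $\sigma^*$ exceeds $2\,\mathrm{OPT}/\zeta$. At most a $\zeta/2$ fraction of the voters are outliers. Let $h'$ and $p'$ describe the panel after each outlier's vote is replaced by $\sigma^*$.

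By Hoeffding's inequality, the following hold together with probability at least $1-\delta$:

- at most a $\zeta$ fraction of the panel are outliers;
- $h'(\sigma^*)\le2\,\mathrm{OPT}$;
- every pairwise average over the panel is within $\zeta$ of $p$.

The panel's answers are then $\zeta$-accurate polls for $p'$, so the output has $h'(\sigma)-h'(\sigma^*)\le2\epsilon'\mathrm{OPT}$. Also $|p'-p|\le2\zeta$. As in Lemma 1 of Procaccia and Shah, only the pairs on which $\sigma$ and $\sigma^*$ disagree affect the difference in cost. Hence
$$h(\sigma)-\mathrm{OPT}\le2\epsilon'\mathrm{OPT}+4\zeta\,d(\sigma,\sigma^*)\le2\epsilon'\mathrm{OPT}+4\zeta(h(\sigma)+\mathrm{OPT}).$$
Rearranging proves the claim. ■

## 4 The Cost of Certainty

Theorem 1 fails for arbitrary weighted tournaments, even under the triangle inequality. Suppose that a deterministic algorithm reads at most half of the pairs. Answer $1/2$ throughout, and then give each unread pair weight $2/3$ against the output. The output costs at least $7/5$ times as much as its reverse.

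Distributions over rankings cannot hide a bias that large. We now show that they can hide a bias of order $1/\sqrt r$ from $r$ questions per alternative, which makes Theorem 1 tight. A similar square root governs the margins with which voters can realize a given tournament (Alon 2002).

**Theorem 2.** *Fix $n\ge1$, $m\ge2$, and $\epsilon\in(0,1]$. Consider a deterministic algorithm that receives exact answers and always returns a $(1+\epsilon)$-approximation. In the worst case:*

1. *it asks about $\Omega(\min\{m^2,\ m\log m+m/\epsilon^2\})$ distinct pairs;*
2. *if $m\ge6$ and $\epsilon<1/48$, it makes $\Omega(m\log m+n\min\{m^2,m/\epsilon^2\})$ queries.*

*Proof.* If all voters are certain of the same ranking, then $\mathrm{OPT}=0$ and the algorithm must identify that ranking. Each distinct pair reveals one bit, so $\log(m!)=\Omega(m\log m)$ pairs are needed. This proves part 1 when $m<6$ or $\epsilon\ge1/48$.

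Otherwise, let $r$ be the largest odd integer with $r\le m/6$ and $r<(48\epsilon)^{-2}$, so that $r=\Theta(\min\{m,\epsilon^{-2}\})$. It suffices to show that the algorithm makes more than $nmr/16$ distinct queries when every $D_i$ is uniform. Both parts follow, because each pair accounts for at most $n$ distinct queries.

Suppose that it makes at most this many. Every answer is $1/2$. Let $T$ be the top $\lfloor m/2\rfloor$ alternatives of the output, and let $B$ be the rest. At least half of the voters receive at most $mr/8$ queries. We give each of them a new distribution that is consistent with her answers.

Fix such a voter. Let $B_0$ consist of the members of $B$ that she compared with at most $r$ members of $T$. Then $|B_0|\ge3m/8$. Give each $b\in T$ an independent uniform sign $y_b$. For $a\in B_0$, take the signs of the members of $T$ compared with $a$, pad them to $r$ signs with fresh independent ones, and let $x_a$ be the negative of their majority. Then $\mathbb E[x_ay_b]=-\kappa$ if $a$ and $b$ were compared, and $\mathbb E[x_ay_b]=0$ otherwise, where
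$$\kappa=2^{1-r}\binom{r-1}{(r-1)/2}\ge\frac1{2\sqrt r}.$$

With probability $\alpha=2/(3-\kappa)$, rank $B_0\cup T$ in the four classes
$$\{a:x_a=1\}\ \succ\ \{b:y_b=1\}\ \succ\ \{a:x_a=-1\}\ \succ\ \{b:y_b=-1\}.$$
Otherwise, rank it in the two classes $T\succ B_0$. Order each class uniformly at random. Finally, put $B\setminus B_0$ in uniformly random order, either above everything else or below everything else according to a fair coin.

All signs are unbiased, so each pair inside $B_0$ or inside $T$ has probability $1/2$. So does each pair that meets $B\setminus B_0$. For $a\in B_0$ and $b\in T$,
$$\Pr[a\succ b]=\alpha\cdot\frac{3+\mathbb E[x_ay_b]}4.$$
This equals $1/2$ if the pair was queried, and is at least $1/2+\kappa/6$ otherwise. At least $(3m/8)(m/3-m/6)=m^2/16$ pairs are of the second kind.

On the new profile the algorithm sees the same answers and returns the same ranking. But moving $B$ above $T$ lowers $h$ by at least
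$$\frac12\cdot\frac{m^2}{16}\cdot\frac\kappa3\ge\frac{m^2}{192\sqrt r}>\frac{\epsilon m^2}4\ge\epsilon\,\mathrm{OPT}.$$
The last inequality holds because the costs of a ranking and its reverse sum to $\binom m2$. This contradicts the approximation guarantee. ■

Together with Corollary 1, part 2 determines the total number of queries to be $\Theta(m\log m+n\min\{m^2,m/\epsilon^2\})$ whenever, in addition, $\epsilon\le(\log\log m)^{-4}$.

## 5 Discussion

Unlike the methods of Procaccia and Shah, ours is adaptive. Some adaptivity is unavoidable. A fixed questionnaire that omits a pair cannot distinguish two unanimous profiles that differ only by swapping that pair in adjacent positions.

The constants in our algorithm are large, and the exhaustive search used for small $m$ takes time doubly exponential in a polynomial in $1/\epsilon$. Always using part 2 of Lemma 6 avoids that search, at the price of a factor $O(\log^4(2/\epsilon))$ in the term $m/\epsilon^2$. It is open whether this factor can be removed without exhaustive search, and whether the $\log\log m$ term in Corollary 1 is necessary.
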